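# Rapid Boundary Stabilization of Aeroelastic Plates without Modal Truncation: A Gevrey–Analytic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wing flutter in supersonic flow leads to the boundary control of an elastic plate with distributed anti-damping. Huang and Wang recently stabilized finitely many spanwise Fourier modes of such a plate at an arbitrary rate. This paper removes the truncation for data that are sufficiently regular along the span, and identifies the regularity needed. With the same actuators, and measurements on the same edge, we construct time-invariant state and output feedbacks that give every mode a prescribed decay rate. For a fixed rate, the least possible overshoot of mode $n$ is $\exp(\Theta(\sqrt n))$ if the transverse inertia is at least an explicit critical value, and $\exp(\Theta(n))$ otherwise. Our feedbacks attain these orders. The complete plate is therefore rapidly stabilized for Gevrey data of order two in the first case and for analytic data in the second, in each case of sufficiently large radius. Neither class can be replaced by a Gevrey class of higher order. A switched output feedback also brings the complete plate to rest in finite time for analytic data, of any radius in the first case and of large radius in the second.

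**Index Terms:** Boundary control; Mindlin plate; Rapid stabilization; Edge waves; Gevrey classes.

## I. Introduction

### A. Motivation

In piston theory, a supersonic flow feeds energy into the transverse vibration of a wing at all wavelengths. Without structural damping, the high spanwise modes cannot be discarded as stable. A design for finitely many modes thus leaves open whether the plate itself can be stabilized, and for which initial states.

### B. Boundary control of elastic plates

Lagnese [1] developed boundary damping for plates under geometric conditions on the actuated edges. For beams, Chen, Vazquez and Krstic [2] obtained arbitrary decay rates by backstepping. The closest work is that of Huang and Wang [3], who extended this design to a rectangular plate in a flow, actuated on one edge and measured on the opposite edge. Their Theorems 2 and 4 give arbitrary decay rates for the modes $n\le N$, with overshoot constants whose dependence on $n$ is not estimated. Their two-dimensional corollaries assume that the other modes are absent.

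**Table I. Results for the plate of [3].**

| | Modes | Overshoot of mode $n$ | Convergence |
|---|---|---|---|
| [3] | $n\le N$ | not estimated | exponential |
| This paper | all, for regular data | optimal exponent up to a constant factor | exponential or finite-time |

### C. Control of waves without geometric control

Rays parallel to the actuated edge never reach it, so the geometric control condition of [4] fails. Wave packets along such rays are a classical obstruction [5]. For conservative systems, Allibert [6] and Allibert and Micu [7] showed that analytic data can nevertheless be controlled on a cylinder or a square, in a time that depends on their analyticity. Laurent and Léautaud [8] proved a general observation cost for waves that is exponential in the frequency.

The present system is not conservative, and it couples three wave families. Its free edge can also carry a Rayleigh-type wave, a phenomenon known for Mindlin plates [9]. We show that the required regularity depends on whether this wave stays at the edge or radiates into the plate.

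### D. Main contribution

We assume constant coefficients and positive anti-damping. The critical value $\epsilon_*$ of the transverse inertia $\epsilon$ is given in (7).

1) We extend the rapid stabilization of [3] to all modes (Theorems 2–4). At a large rate $\omega$ and spanwise wavenumber $k$, the overshoot is at most $e^{C(\omega+\sqrt{\omega k})}$ if $\epsilon\ge\epsilon_*$, and $e^{C(\omega+k)}$ if $\epsilon<\epsilon_*$. The wave speeds need not be distinct.

2) For a fixed rate and $k\to\infty$, no input improves these exponents by more than a constant factor (Theorem 5). In particular, the energy-to-energy estimate of [3] cannot hold for the untruncated plate under any controller.

3) For $\epsilon\ge\epsilon_*$, data of analyticity radius $\rho$ are brought to rest in time $O(1+1/\rho)$. This order is optimal as $\rho\to0$ (Corollaries 3 and 4).

The main step is a bound on the gain operators (Theorem 1). It combines an analysis of the edge wave with Carleson's corona theorem [10].

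### E. Notation

- The letters $c,C$ denote positive constants that depend only on the plant. They may change between occurrences, and never depend on $n$ or $\omega$.
- We write $|\cdot|$ for Euclidean and matrix norms, and $\|\cdot\|$ for $L^2$, state and operator norms. The product $u\cdot v$ is bilinear.

## II. Modeling

### A. Equations of motion and boundary conditions

Let $\epsilon,\mu_1,\mu_2,a,\theta,L>0$, $\xi\in\mathbb R$ and $b=a/\epsilon$. On $(0,1)\times(0,L)$, the model of [3] is

$$
\begin{aligned}
\epsilon w_{tt}&=\Delta w-\alpha_x-\beta_y+\theta w_t+\xi w_x,\\
\mu_1\alpha_{tt}&=\Delta\alpha+\beta_{xy}+b(w_x-\alpha),\\
\mu_2\beta_{tt}&=\Delta\beta+\alpha_{xy}+b(w_y-\beta).
\end{aligned}\tag{1}
$$

The traction $(w_x-\alpha,\alpha_x,\beta_x+\alpha_y)$ vanishes at $x=0$ and equals the input $(U_1,U_2,U_3)$ at $x=1$, where a constant has been absorbed into $U_1$. At $y=0,L$ we impose $w=\alpha=\beta_y=0$, as the Fourier expansion in [3] requires.

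### B. Fourier decomposition

Put $k=k_n=n\pi/L$. Expand $w,\alpha,U_1,U_2$ in $\sin ky$, and $\beta,U_3$ in $\cos ky$. We omit the index $n$ when it is fixed. The coefficient $u=(w,\alpha,\beta)$ satisfies

$$
\begin{aligned}
\epsilon w_{tt}&=w_{xx}-k^2w-\alpha_x+k\beta+\theta w_t+\xi w_x,\\
\mu_1\alpha_{tt}&=\alpha_{xx}-k^2\alpha-k\beta_x+b(w_x-\alpha),\\
\mu_2\beta_{tt}&=\beta_{xx}-k^2\beta+k\alpha_x+b(kw-\beta),
\end{aligned}\tag{2}
$$

$$
\mathcal Tu:=(w_x-\alpha,\ \alpha_x,\ \beta_x+k\alpha),\qquad \mathcal Tu(t,0)=0,\quad \mathcal Tu(t,1)=U(t).\tag{3}
$$

For $n=0$ only $\beta$ is present. It decouples in (2)–(3), so the upper bounds below apply to it by restriction.

The state $X=(u,u_t)$ lies in $H=H^1(0,1)^3\times L^2(0,1)^3$, with norm

$$\|X\|^2=\|u_x\|^2+(1+k^2)\|u\|^2+\|u_t\|^2 .$$

We write (2)–(3) as $\dot X=AX+BU$. The measurement is $Y=\mathsf CX=(u,u_t)(t,0)$. Define

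$$
\Omega(t)=\sum_{n\ge0}\|X_n(t)\|^2,\qquad
\Omega_{\varkappa,\rho}(t)=\sum_{n\ge0}e^{2\rho k_n^\varkappa}\|X_n(t)\|^2.\tag{4}
$$

By Parseval's identity, $\Omega$ is equivalent to the squared $H^1\times L^2$ norm used in [3]. States with $\Omega_{\varkappa,\rho}<\infty$ are called Gevrey of order $1/\varkappa$ and radius $\rho$ in $y$. The case $\varkappa=1$ is the analytic class.

**Lemma 1.** *There is $\omega_0\ge1$, independent of $n$, such that $A$ generates a group with*

$$\|e^{tA}\|\le Ce^{\omega_0|t|/2}.\tag{5}$$

*For $U\in L^2_{\rm loc}$ the solution is continuous in $H$, and*

$$\sup_{[0,1]}\|X\|+(1+k)^{-1/2}\|Y\|_{L^2(0,1)}\le C\big(\|X(0)\|+(1+k)^{1/2}\|U\|_{L^2(0,1)}\big).\tag{6}$$

The proof is in Appendix A.

### C. The two regimes

Let

$$\epsilon_*=\tfrac12\Big(\mu_1+\mu_2+\sqrt{(\mu_1-\mu_2)^2+4\mu_1^2}\Big)>\max\{\mu_1,\mu_2\}.\tag{7}$$

At short wavelengths the edge wave has speed $\epsilon_*^{-1/2}$, while transverse waves have speed $\epsilon^{-1/2}$. For $\omega\ge\omega_0$ set

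$$
\ell=\ell_n(\omega)=\begin{cases}\omega+\sqrt{\omega k_n},&\epsilon\ge\epsilon_*,\\ \omega+k_n,&\epsilon<\epsilon_*.\end{cases}\tag{8}
$$

Constants and fixed powers of $1+k$ or $\omega$ are bounded by $e^{C\ell}$, and we absorb them without comment.

## III. Controller Design

### A. Gain operators

For $T>0$, define $\mathcal B:L^2(0,T)^3\to H$ and $\mathcal C:H\to L^2(0,T)^6$ by

$$\mathcal B\eta=\int_0^Te^{-\sigma A}B\eta(\sigma)\,d\sigma,\qquad(\mathcal CX)(\sigma)=\mathsf Ce^{-\sigma A}X.$$

**Theorem 1.** *There is a constant $C_*$ such that, for all $\omega\ge\omega_0$ and $n\ge0$, with $T=T_n=C_*\ell/\omega$, the operators*

$$\mathcal K=-\mathcal B^*(\mathcal B\mathcal B^*)^{-1},\qquad\mathcal O=(\mathcal C^*\mathcal C)^{-1}\mathcal C^*$$

*exist. They satisfy $\mathcal B\mathcal K=-I$ and $\mathcal O\mathcal C=I$, and the norms of $\mathcal B,\mathcal C,\mathcal K,\mathcal O$ are at most $e^{C\ell}$.*

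The proof is in Appendices B and C. We use this $T$ from now on. Note that $e^{\omega T}=e^{C_*\ell}$.

### B. Transformation and target system

We generate the input by a transport equation on $0<\sigma<T$:

$$\eta_t=\eta_\sigma+v,\qquad\eta(t,T)=0,\qquad U(t)=\eta(t,0).\tag{9}$$

Integration along characteristics and Minkowski's inequality give

$$\sup_{t\ge0}e^{\omega t}\|\eta(t)\|+\|e^{\omega t}U\|_{L^2(0,\infty)}\le2e^{\omega T}\Big(\|\eta(0)\|+\int_0^\infty e^{\omega t}\|v(t)\|\,dt\Big).\tag{10}$$

Following Artstein's reduction for input delays [11], put $Z=X+\mathcal B\eta$. When $v=0$, Duhamel's formula gives $Z(t)=e^{tA}Z(0)$. In the coordinates $(Z,\eta)$, the unforced cascade is therefore the direct sum of $e^{tA}$ and the left shift. With forcing, the target system consists of (9) and

$$\dot Z=AZ+\mathcal Bv.\tag{11}$$

Every bounded feedback for $v$ is a bounded perturbation of this semigroup, and so gives a well-posed closed loop.

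### C. Stabilizing control law and main result

Our dynamic law is (9) with

$$v=2\omega\mathcal K(X+\mathcal B\eta).\tag{12}$$

Theorem 1 also applies to the static Gramian law of Komornik and Urquiza [12], [13],

$$U=-B^*\Lambda^{-1}X,\qquad\Lambda=\int_0^\infty e^{-2\omega t}e^{-tA}BB^*e^{-tA^*}dt.\tag{13}$$

As usual for this law, its closed loop is the group described in the proof below.

**Theorem 2.** *Let $\omega\ge\omega_0$ and $n\ge0$. Under (12) with $\eta(0)=0$, or under (13),*

$$\sup_{t\ge0}e^{\omega t}\|X_n(t)\|+\|e^{\omega t}U_n\|_{L^2(0,\infty)}\le e^{C\ell_n(\omega)}\|X_n(0)\|.\tag{14}$$

*Proof.* Under (12), equation (11) becomes $\dot Z=(A-2\omega)Z$. Hence $\|Z(t)\|\le Ce^{-3\omega t/2}\|X(0)\|$. Now (14) follows from (10), Theorem 1 and $X=Z-\mathcal B\eta$.

For (13), Lemma 1 and Theorem 1 give

$$e^{-C\ell}\le e^{-2\omega T}\mathcal B\mathcal B^*\le\Lambda\le C(1+k).$$

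Put $\phi(t)=e^{-t(A^*+2\omega)}\Lambda^{-1}X(0)$. The identity $A\Lambda+\Lambda A^*+2\omega\Lambda=BB^*$ holds as an identity of forms on $D(A^*)$. It shows that $X=\Lambda\phi$ solves the plant with $U=-B^*\phi$, and that

$$\frac d{dt}\langle\Lambda\phi,\phi\rangle=-2\omega\langle\Lambda\phi,\phi\rangle-|U|^2.$$

Integration gives (14) when $\phi(0)\in D(A^*)$, and density gives the general case. ∎

**Corollary 1.** *Apply either law of Theorem 2 to every mode. Whenever the right side below is finite, the Fourier series define a finite-energy solution of (1) with inputs in $L^2((0,\infty)\times(0,L))$, and*

$$
\Omega(t)\le e^{C\omega}e^{-2\omega t}\begin{cases}\Omega_{1/2,\,C\sqrt\omega}(0),&\epsilon\ge\epsilon_*,\\ \Omega_{1,\,C}(0),&\epsilon<\epsilon_*.\end{cases}\tag{15}
$$

*Proof.* Square (14) and sum over $n$. The state series converges in energy, uniformly in time, and the input series converges in $L^2$. The weak formulation therefore passes to the limit. ∎

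For data with modes $n\le N$ only, this gives an estimate of the form in [3, Corollary 1], with the constant $e^{C\ell_N(\omega)}$.

## IV. Observer Design

### A. Observer structure

The observer stores its output error in a second transport equation on $(0,T)$:

$$
\begin{aligned}
\dot{\hat X}&=A\hat X+BU+2\omega\mathcal Om,\\
m_t&=-m_\sigma-2\omega\mathcal C\mathcal Om,\qquad m(t,0)=Y(t)-\mathsf C\hat X(t).
\end{aligned}\tag{16}
$$

The traces belong to $L^2_{\rm loc}$ by Lemma 1 and Duhamel's formula.

### B. Result of the observer

**Theorem 3.** *For $\omega\ge\omega_0$, $n\ge0$ and any $U\in L^2_{\rm loc}$, the observer is well posed, and the error $\tilde X=X-\hat X$ satisfies*

$$\|\tilde X(t)\|+\|m(t)\|\le e^{C\ell}e^{-3\omega t/2}\big(\|\tilde X(0)\|+\|m(0)\|\big).$$

*Proof.* Put $\tilde m=m-\mathcal C\tilde X$. Without the two terms containing $\mathcal O$, the error evolves by $e^{tA}$, and $\tilde m$ evolves by the right shift with zero inflow. These two terms are bounded perturbations, and they cancel in the equation for $\tilde m$. Thus

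$$\dot{\tilde X}=(A-2\omega)\tilde X-2\omega\mathcal O\tilde m,\qquad\tilde m_t=-\tilde m_\sigma,\quad\tilde m(t,0)=0.$$

The norm of $\tilde m$ does not increase, and $\tilde m=0$ for $t\ge T$. Duhamel's formula and Theorem 1 give the estimate. ∎

## V. Output-Feedback Control

The time-invariant output feedback consists of (9), (16) and

$$v=2\omega\mathcal K(\hat X+\mathcal B\eta).\tag{17}$$

Let $\Xi_n^2=\|X_n\|^2+\|\eta_n\|^2+\|\hat X_n\|^2+\|m_n\|^2$.

**Theorem 4.** *For $\omega\ge\omega_0$ and $n\ge0$, the closed loop is well posed, and every solution satisfies*

$$\sup_{t\ge0}e^{\omega t}\,\Xi_n(t)+\|e^{\omega t}U_n\|_{L^2(0,\infty)}\le e^{C\ell_n(\omega)}\,\Xi_n(0).$$

*Proof.* The change of coordinates to $(Z,\eta,\tilde X,\tilde m)$ and its inverse have norms at most $e^{C\ell}$. In these coordinates $v=2\omega\mathcal K(Z-\tilde X)$ is a bounded feedback, and $\dot Z=(A-2\omega)Z+2\omega\tilde X$. By Theorem 3,

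$$\|Z(t)\|\le e^{C\ell}(1+\omega t)e^{-3\omega t/2}\,\Xi(0).$$

Estimate (10) completes the proof. ∎

**Corollary 2.** *Apply (17) to every mode. The conclusions of Corollary 1 hold with $\|X_n\|$ replaced by $\Xi_n$ in (4).*

*Proof.* Sum the squares of the modal estimates as before. ∎

**Corollary 3.** *Let $\rho>0$ if $\epsilon\ge\epsilon_*$, and let $\rho$ be sufficiently large if $\epsilon<\epsilon_*$. There is a causal linear output feedback, switched in time, such that every state with $\Omega_{1,\rho}(0)<\infty$ has $L^2$ inputs, bounded energy, and*

$$\Omega(t)=0\quad\text{for }t\ge C(1+1/\rho).$$

*Proof.* For mode $n$, use Theorem 1 with $\omega=\omega_0+\delta^2k_n$. Here $0<\delta\le1$, with $\delta=1$ if $\epsilon<\epsilon_*$. Then $\ell_n\le2\omega_0/\delta+2\delta k_n$ and $T_n\le2C_*/\delta$.

Apply no input on $[0,T_n]$, so that $X_n(T_n)=\mathcal O[Y_n(T_n-\cdot)]$. Apply $\mathcal KX_n(T_n)$ on the next interval of length $T_n$, and no input afterwards. Since $\mathcal B\mathcal K=-I$, the mode vanishes from time $2T_n$ on. Its state and input are bounded by $e^{C\ell_n}\|X_n(0)\|$. These bounds are square summable when $2C\delta\le\rho$. ∎

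## VI. Optimality and Example

Put $\gamma=\theta/(2\epsilon)$. The least overshoot of mode $n$, over all inputs, is

$$\Gamma_n(\omega)=\sup_{\|X_n(0)\|=1}\ \inf_{U_n\in L^2_{\rm loc}}\ \sup_{t\ge0}e^{\omega t}\|X_n(t)\|.$$

**Theorem 5.** *(i) Let $\epsilon\notin\{\mu_1,\mu_2\}$, which holds if $\epsilon\ge\epsilon_*$. For all large $k$ and each $t_1\in[1,k]$, there is a smooth unit initial state for which every input gives*

$$1\le Ck^4\Big(e^{-\gamma t_1}\|X(t_1)\|+e^{-ck/t_1}\sup_{0\le t\le t_1}e^{-\gamma t}\|X(t)\|\Big).\tag{18}$$

*(ii) Let $\epsilon<\epsilon_*$ and*

$$\rho<\rho_*:=\min\Big\{\tfrac12\sqrt{\mu_1/(\epsilon_*-\mu_1)},\ \sqrt{1-\epsilon/\epsilon_*}\Big\}.$$

*There are smooth unit initial states such that, for each $\omega>0$ and all large $n$, every input gives $\sup_te^{\omega t}\|X_n(t)\|\ge e^{\rho k_n}$.*

The proof is in Appendix D. Take $t_1=\sqrt{k/(\omega+\gamma)}$ in (18), and use Theorem 2 at the rate $\max\{\omega,\omega_0\}$. For every $\omega>0$ and all large $n$, we obtain

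$$
\begin{aligned}
c\sqrt{(1+\omega)k_n}\le\log\Gamma_n(\omega)&\le C\sqrt{(1+\omega)k_n}&&\text{if }\epsilon\ge\epsilon_*,\\
ck_n\le\log\Gamma_n(\omega)&\le Ck_n&&\text{if }\epsilon<\epsilon_*.
\end{aligned}
$$

**Corollary 4.** *(a) If $\epsilon\ge\epsilon_*$, there is an initial state, Gevrey of every order greater than two and of every radius, for which no input makes $e^{2\omega t}\Omega(t)$ bounded for any $\omega>-\gamma$.*

*(b) If $\epsilon\ge\epsilon_*$, $t_1\ge1$ and $0<\rho<c/t_1$, some analytic state of radius $\rho$ cannot be brought to rest at time $t_1$ with bounded energy.*

*(c) If $\epsilon<\epsilon_*$ and $0<\rho<\rho_*$, there is an analytic state of radius $\rho$ for which no input makes $e^{2\omega t}\Omega(t)$ bounded for any $\omega>0$.*

*Proof.* Superpose the states of Theorem 5 over large $n$. For (a), use $t_1=\sqrt{k_n}$ and amplitudes $\exp(-\sqrt{k_n}/\log k_n)$. If $e^{2\omega t}\Omega(t)$ were bounded, (18) would bound these amplitudes by a multiple of $k_n^4(e^{-(\omega+\gamma)\sqrt{k_n}}+e^{-c\sqrt{k_n}})$, which is false for large $n$. For (b) and (c), use amplitudes $e^{-\rho'k_n}$ with $\rho<\rho'<c/t_1$ and $\rho<\rho'<\rho_*$, respectively. ∎

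**Example.** The simulation in [3] uses $\epsilon=3$, $\mu_1=1.8$ and $\mu_2=0.2$. Then $\epsilon_*=1+\sqrt{3.88}\approx2.970$, so that plate lies in the Gevrey regime. With $\epsilon=2.96$ it would require analytic data.

## VII. Conclusion and Future Work

The plate of [3] can be rapidly stabilized from one edge without truncation, at the price of regularity along the span. The threshold is Gevrey order two when $\epsilon\ge\epsilon_*$ and analyticity when $\epsilon<\epsilon_*$. We have not determined the best constants in the exponents. The controllers are infinite-dimensional and use the exact model, so their approximation and their robustness to parameter errors remain to be studied.

## Appendix A. Proof of Lemma 1

To cover adjoint and reflected systems, we introduce a family indexed by real triples $(\theta,\xi_1,\xi_2)$. Replace $\xi$ by $\xi_1-\xi_2$ in (2), and the first component of $\mathcal T$ by $w_x-\alpha-\xi_2w$. The plant is $(\theta,\xi,0)$. Only finitely many triples will occur, all with nonzero first entry, and constants are chosen common to them.

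Let $G=\operatorname{diag}(b,1,1)$, $M=\operatorname{diag}(\epsilon,\mu_1,\mu_2)$, $D=\operatorname{diag}(\theta,0,0)$ and $(u,\tilde u)=\int_0^1Gu\cdot\tilde u\,dx$. The weak form is

$$\tfrac d{dt}(Mu_t-Du,\tilde u)+\mathfrak b(u,\tilde u)=GU\cdot\tilde u(1),$$

where

$$
\begin{aligned}
\mathfrak b(u,\tilde u)=\int_0^1\big[&b(w_x-\alpha)(\tilde w_x-\tilde\alpha)+b(kw-\beta)(k\tilde w-\tilde\beta)+\alpha_x\tilde\alpha_x+k^2\beta\tilde\beta\\
&+(\beta_x+k\alpha)(\tilde\beta_x+k\tilde\alpha)-b\xi_1w_x\tilde w-b\xi_2w\tilde w_x\big]dx.
\end{aligned}
$$

Transposing $\mathfrak b$ exchanges $\xi_1$ and $\xi_2$. Korn's inequality on the rectangle, applied to $(\alpha\sin ky,\beta\cos ky)$, gives for real $u$

$$\mathfrak b(u,u)\ge c(\|u_x\|^2+k^2\|u\|^2)-C\|u\|^2.\tag{A.1}$$

For $k=0$ this is immediate. After the $\xi_2$ term is integrated by parts, $\mathfrak b$ is a symmetric form satisfying (A.1) plus a form bounded on $H^1\times L^2$. So $A$ is a bounded perturbation of a skew-adjoint operator in an equivalent norm, uniformly in $k$. This proves (5).

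The equations have the form

$$Mu_{tt}=u_{xx}+kJu_x-k^2u+O\big(|u_t|+|u_x|+(1+k)|u|\big),\tag{A.2}$$

with $J$ real and skew-symmetric. For regular solutions, multiply by $(2x-1)u_x$ and integrate. Since $Ju_x\cdot u_x=0$ and $k^2|u(t,x)|^2\le C(1+k)\|X\|^2$, we get

$$\int_0^1\big(|u_t(t,0)|^2+|u_t(t,1)|^2\big)dt\le C(1+k)\sup_{[0,1]}\|X\|^2.$$

The energy identity gives $\sup\|X\|^2\le C\|X(0)\|^2+C\|U\|\,\|u_t(\cdot,1)\|$. These two bounds imply (6), and density extends it to all solutions. ∎

We will also use a duality identity. For a test function $\varphi(t,x)$, put

$$\mathcal I_t(X)=(Mu_t-Du,\varphi(t))-(Mu,\varphi_t(t)).$$

Along solutions of the plant,

$$\tfrac d{dt}\mathcal I_t(X(t))=GU\cdot\varphi(t,1)-(u,M\varphi_{tt}+D\varphi_t)-\mathfrak b(u,\varphi).\tag{A.3}$$

The last two terms cancel if $\varphi$ solves the unforced system $(-\theta,0,\xi)$. By density, the resulting identity holds for every finite-energy solution $\varphi$ of that system.

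## Appendix B. Waves at the Free Edge

### 1. Characteristic roots

Replace $\partial_t$ by $s$ in the equations of the family, and call the resulting system of ordinary differential equations $(E_s)$. Put

$$h=1/k,\quad\varsigma=s/k,\quad\nu=-\varsigma^2,\quad p=1-\mu_1\nu,\quad q=1-\mu_2\nu,\quad r=1-\epsilon\nu.$$

Throughout this appendix $\varsigma$ is bounded. The function $e^{kzx}(w,\alpha,\beta)$ solves $(E_s)$ exactly when

$$
\begin{aligned}
d_w(z)w&=h(z\alpha-\beta),\qquad d_w(z):=z^2-r+h\big((\xi_1-\xi_2)z+\theta\varsigma\big),\\
(z^2-p)\alpha-z\beta&=-bh(zw-h\alpha),\\
z\alpha+(z^2-q)\beta&=-bh(w-h\beta).
\end{aligned}\tag{B.1}
$$

Its scaled traction is

$$h\mathcal Tu(0)=\big((z-h\xi_2)w-h\alpha,\ z\alpha,\ z\beta+\alpha\big).\tag{B.2}$$

The determinant of (B.1) is the monic polynomial

$$d_w(z)d(z)+O(h^2),\qquad d(z)=z^4+(1-p-q)z^2+pq.\tag{B.3}$$

The roots of $d$ have multiplicity at most two, since $pq$ and $1-p-q$ never vanish together.

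Now let $\nu\ge0$ be real. As a quadratic in $z^2$, the polynomial $d$ has discriminant

$$(\mu_1-\mu_2)^2\nu^2+2(\mu_1+\mu_2)\nu-3.$$

This is increasing in $\nu$, and its zero $\nu_c$ lies strictly between $1/(\mu_1+\mu_2)$ and $1/\max\{\mu_1,\mu_2\}$. There are three cases.

- For $\nu<\nu_c$, the four roots are simple and lie off both axes. The two with negative real part are $z_1^0$ and $z_2^0=\overline{z_1^0}$, with $z_1^0z_2^0=\sqrt{pq}$.
- At $\nu_c$, there are two double roots $z_{1,2}^0=\pm i(pq)^{1/4}$. For nearby real $\nu$, the symmetry $z\mapsto-\bar z$ leaves at most one root with negative real part near each.
- For $\nu>\nu_c$, the two values of $z^2$ are real with negative sum. At most one root has negative real part.

For $\nu\le\nu_c$ and $h=0$, a null vector at $z_j^0$ is $(0,z_j^0,(z_j^0)^2-p)$. The last two traction components of these two waves have determinant

$$\mathcal L(\nu)=z_1^0z_2^0(z_1^0-z_2^0)\big(1-p-\sqrt{pq}\big).$$

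The last factor has positive derivative on $[0,1/\max\{\mu_1,\mu_2\})$. By (7), its only zero there is $\nu_*=1/\epsilon_*$.

At $\nu_*$, put $P=1-p$. Then $pq=P^2$ and $0<q<1$, which forces $p>1/4$ and hence $q<3P$. The discriminant equals $(q-3P)(q+P)<0$, so $\nu_*<\nu_c$. The roots $z_{1,2}^0$ at $\nu_*$ solve

$$z^2+Sz+P=0,\qquad S>0,\quad S^2=q+P=\frac qP=\frac{\mu_1}{\epsilon_*-\mu_1}.\tag{B.4}$$

Next let $\nu$ be complex and near a point of $[0,\nu_c)$, and let $h$ be small. The roots of $d_w$ are near the axes, so they are separated from those of $d$. Eliminating $w$ from (B.1) gives two simple roots $z_j=z_j^0(\nu)+O(h^2)$, with null vectors

$$v_j=\Big(\frac{hp}{d_w(z_j^0)}+O(h^3),\ z_j^0+O(h^2),\ (z_j^0)^2-p+O(h^2)\Big),\quad j=1,2.\tag{B.5}$$

Eliminating $(\alpha,\beta)$ instead shows that a root $z_3$ near $\pm\sqrt r$ satisfies

$$z_3^2=r+O(h),\qquad v_3=(1,O(h),O(h)).\tag{B.6}$$

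We also need a standard consequence of Rouché's theorem. On a compact family of monic polynomials whose roots have multiplicity at most $j$, a change of size $\varepsilon$ in the coefficients moves the roots, matched with multiplicity, by $O(\varepsilon^{1/j})$.

Let $1\le\omega\le k$, $|\operatorname{Re}s|<2\omega$, $\tau=\operatorname{Im}s$ and $\delta=\sqrt{\omega/k}$. Call the roots of $(z^2-r)d(z)$ at the real value $\nu=\tau^2/k^2$ the *reference roots*. We have $h\le\delta^2$ and $\nu=\tau^2/k^2+O(\delta^2)$. Apply the fact above with $j=2$ to each factor in (B.3), and with $j=4$ to the remainder $O(h^2)$. It follows that

$$\text{the roots of (B.3) match the reference roots within }C\delta.\tag{B.7}$$

### 2. Absence of strongly localized waves

Fix $C_0$ with $C_0^2\min\{\epsilon,\mu_1,\mu_2\}\ge2$.

**Claim 1.** *Let $\epsilon\ge\epsilon_*$. There are $\delta_0\in(0,1)$ and $C_1>0$ with the following property. Suppose that $1\le\omega\le\delta_0^2k$, $|\operatorname{Re}s|<2\omega$ and $|\tau|\le2C_0k$. If $u$ solves $(E_s)$ and all its exponents $kz$ have real part at most $-C_1\sqrt{\omega k}$, then*

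$$|\mathcal Tu(0)|\ge k^{-2}|u(0)|.$$

*Proof.* Otherwise there is a sequence of solutions with $\delta\to0$, $C_1\to\infty$ and $|h\mathcal Tu(0)|<h^3|u(0)|$. Call a root *fast* if $\operatorname{Re}z\le-C_1\delta$. A fast root satisfies $|z|\ge C_1h^{1/2}$, and by (B.7) it matches a reference root with negative real part. Passing to a subsequence, assume that $\nu\to\nu_0\ge0$ and that the number of fast roots, with multiplicity, is constant. Recall that $1/\epsilon\le\nu_*<\nu_c$.

*Case 1: one fast root.* Normalize its null vector to length one. By (B.2), we get in turn $\alpha=O(h^{5/2})$, $\beta=O(h^2)$ and $w=O(h^{5/2})$. This is a contradiction, and it disposes of $\nu_0>\nu_c$.

*Case 2: $\nu_0=\nu_c$, with two fast roots.* They tend to the distinct points $z_{1,2}^0$. The roots of $d_w$ lie within $C\delta$ of the imaginary axis, so $|d_w(z_j)|\ge(C_1-C)^2h$. Hence the $w$ components of the normalized null vectors tend to zero. Passing to the limit in the traction gives $\mathcal L(\nu_c)=0$, which is false.

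*Case 3: $\nu_0<\nu_c$.* Write $u=\sum_{j=1}^3c_je^{kz_jx}v_j$ with $\sum|c_j|=1$. The third term is present only if a root near $\pm\sqrt r$ is fast, and at most one such root can be fast.

The first traction component gives $c_3=O(h/|z_3|)=O(h^{1/2})$. The other two then give $\mathcal L(\nu)=O(h^{3/2})$, so $\nu=\nu_*+O(h^{3/2})$. By (B.6),

$$z_3^2=1-\epsilon/\epsilon_*+O(h).$$

Thus $|\operatorname{Re}z_3|\le Ch^{1/2}$, and $z_3$ is not fast. So $c_3=0$, and the same argument now gives $\nu=\nu_*+O(h^2)$.

With errors $O(h^2)$, we may therefore freeze $p,q,r,z_1,z_2$ at their limiting values and put $\varsigma=\pm i\sqrt{\nu_*}$. The second traction component gives $c_1z_1^2+c_2z_2^2=O(h^2)$. The first, divided by $h$, then gives

$$F(z_1)-F(\bar z_1)=O(h^2),\qquad F(z)=\frac1{z^2}\Big(\frac{p(z-h\xi_2)}{d_w(z)}-z\Big).$$

Expand $F=F_0+hF_1-h\theta\varsigma pF_2+O(h^2)$. Here $F_1$ is rational with real coefficients, and

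$$F_0=\frac{p+r-z^2}{z(z^2-r)},\qquad F_2=\frac1{z(z^2-r)^2}.$$

Consequently

$$\operatorname{Im}F_0(z_1)+h\operatorname{Im}F_1(z_1)-h\theta\varsigma p\operatorname{Im}F_2(z_1)=O(h^2).$$

Since $\theta\varsigma p$ is imaginary and nonzero, both $F_0(z_1)$ and $F_2(z_1)$ must be real. Reduction by (B.4) yields

$$F_0(z_1)=\frac{Sz_1+1+r}{(q-r)z_1+SP},\qquad\operatorname{Im}\frac1{F_2(z_1)}=\big((q-r)^2-q\big)\operatorname{Im}z_1.$$

The first expression is real only if $(1+r)(q-r)=S^2P=q$, that is, $r=0$ or $r=q-1$. In these cases $(q-r)^2-q$ equals $q^2-q$ or $1-q$. Both are nonzero, a contradiction. ∎

## Appendix C. Proof of Theorem 1

### 1. The spatial transfer matrix

Work in the strip $\mathbb S=\{|\operatorname{Re}s|<2\omega\}$, and put $\lambda=s+k+3\omega$. In the variable $V=(u,\mathcal Tu/\lambda)$, the system $(E_s)$ reads $V_x=\mathcal A(s)V$. The matrix $\mathcal A$ is holomorphic in $\mathbb S$, and $|\mathcal A|\le C|\lambda|$.

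If $|\tau|\ge C_0(k+\omega)$, the quantity $|u_x|^2+\bar u\cdot(M\tau^2-k^2)u$ is equivalent to $|\lambda V|^2$. By (A.2) and the skew-symmetry of $J$, its $x$ derivative is bounded in modulus by $C\omega$ times itself. So, for $|x|\le1$,

$$|e^{x\mathcal A}|\le e^{C\omega}\ \text{ if }|\tau|\ge C_0(k+\omega),\qquad|e^{x\mathcal A}|\le e^{C(k+\omega)}\ \text{ on all of }\mathbb S.\tag{C.1}$$

The solutions that are traction-free at $x=0$ are given by the $6\times3$ matrix $\mathcal N(x,s)=e^{x\mathcal A}\binom I0$. Write $\mathcal N=\mathcal N(1,s)$, and let $\operatorname{vol}\mathcal N$ be the product of its singular values. Let $\Sigma(\tau)$ be $k$ times the sum of the positive real parts of the reference roots. By Appendix B, $\Sigma$ vanishes for $|\tau|\ge C_0k$, and

$$|\Sigma(\tau)-\Sigma(\tau')|\le C\sqrt{k|\tau-\tau'|}.\tag{C.2}$$

**Claim 2.** *Let $\epsilon\ge\epsilon_*$ and $\omega_0\le\omega\le\delta_0^2k$. For $s\in\mathbb S$, $x\in[0,1]$ and $f\in\mathbb C^3$,*

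$$|\mathcal N(x,s)f|\le e^{C\ell}|\mathcal Nf|,\qquad\big|\log\operatorname{vol}\mathcal N-\Sigma(\tau)\big|\le C\ell.\tag{C.3}$$

*Proof.* For $|\tau|\ge2C_0k$, both bounds follow from (C.1). In the remaining range, $|\lambda|$ is comparable to $k$, and the eigenvalues of $\mathcal A$ are $k$ times the roots of (B.3). Put $R=C_1\sqrt{\omega k}$.

Choose $R'\in[R,R+14]$ so that the vertical line through $-R'$ has distance at least one from the spectrum. Let $\Pi$ be the spectral projection for the eigenvalues to its left. Cramer's rule and contour integration give

$$|e^{x\mathcal A}\Pi|\le Ck^6,\qquad|e^{(x-1)\mathcal A}(I-\Pi)|\le Ck^6e^{R'}.$$

For $V(x)=\mathcal N(x,s)f$, we thus have $|(I-\Pi)V(x)|\le e^{C\ell}|V(1)|$. The traction components of $\Pi V(0)$ and $(I-\Pi)V(0)$ are opposite. Claim 1 therefore gives $|\Pi V(0)|\le Ck^3|(I-\Pi)V(0)|$, and the first bound follows.

The third exterior power of $e^{\mathcal A}$ is the exponential of a $20\times20$ matrix of norm $O(k)$. The eigenvalues of that matrix are sums of three eigenvalues of $\mathcal A$. By (B.7), their real parts are at most $\Sigma(\tau)+C\ell$. Contour integration gives $\operatorname{vol}\mathcal N\le e^{\Sigma(\tau)+C\ell}$.

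For the lower bound, let $\varphi$ solve $(E_s)$ for the transposed triple $(\theta,\xi_2,\xi_1)$. Denote its traction by $\mathcal T^\sharp\varphi$, and write $W=(\varphi,\mathcal T^\sharp\varphi/\lambda)$ and $W_x=\mathcal A^\sharp W$. By Green's formula, the nondegenerate pairing

$$[V,W]=\lambda^{-1}\big(G\mathcal Tu\cdot\varphi-Gu\cdot\mathcal T^\sharp\varphi\big)$$

is independent of $x$. Hence the eigenvalues of $\mathcal A^\sharp$ are the negatives of those of $\mathcal A$.

Let $E$ be the spectral subspace of $\mathcal A^\sharp$ for real parts at most $-R$, and let $j=\dim E$. For $W(0)\in E$, Claim 1 shows that the functional

$$f\mapsto[\mathcal Nf,W(1)]=-\lambda^{-1}Gf\cdot\mathcal T^\sharp\varphi(0)$$

has norm at least $ck^{-3}|W(0)|=ck^{-3}|e^{-\mathcal A^\sharp}W(1)|$. So $j\le3$, and the product of the $j$ largest singular values of $\mathcal N$ is at least

$$(ck^{-3})^j\,\big|\det(e^{-\mathcal A^\sharp}|_E)\big|\ge e^{\Sigma(\tau)-C\ell}.$$

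The other singular values are at least $e^{-C\ell}$, by the first bound at $x=0$. ∎

### 2. A holomorphic reconstruction

**Claim 3.** *In both regimes, for all $k=k_n$ and $\omega\ge\omega_0$, there is a matrix $Q(x,s)$, continuous in $x$ and holomorphic in $\mathbb S$, with $|Q|\le e^{C\ell}$, such that*

$$u(x)=Q(x,s)V(1)$$

*for every solution of $(E_s)$ with $\mathcal Tu(0)=0$.*

*Proof.* If $\epsilon<\epsilon_*$ or $\omega>\delta_0^2k$, take the first three rows of $e^{(x-1)\mathcal A}$ and use (C.1). Otherwise define the entire function

$$g(s)=\frac1{\omega\sqrt\pi}\int_{\mathbb R}e^{(s-i\tau')^2/\omega^2}\,\Sigma(\tau')\,d\tau'.$$

The kernel has integral one, so (C.2) gives $|g(s)-\Sigma(\tau)|\le C\sqrt{\omega k}$ in $\mathbb S$.

For each of the twenty triples $\iota$ of rows, let $R_\iota$ be the matrix selecting those rows, and put $f_\iota=e^{-g}\det(R_\iota\mathcal N)$. The Cauchy–Binet formula and (C.3) give

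$$e^{-C\ell}\le\max_\iota|f_\iota|\le e^{C\ell}\quad\text{in }\mathbb S.$$

We use the corona theorem with its polynomial bound ([10]; [14, Ch. VIII]). It states that if $N$ holomorphic functions $f_\iota$ on the unit disc satisfy $\varepsilon\le\max|f_\iota|\le1$, then there are holomorphic $g_\iota$ with $\sum g_\iota f_\iota=1$ and $|g_\iota|\le K\varepsilon^{-K}$, where $K$ depends only on $N$.

After rescaling and a conformal map, this gives $g_\iota$ on $\mathbb S$ with $\sum g_\iota f_\iota=1$ and $|g_\iota|\le e^{C\ell}$. Let $Q$ consist of the first three rows of

$$\tilde Q=\sum_\iota g_\iota e^{-g}\,\mathcal N(x,s)\operatorname{adj}(R_\iota\mathcal N)R_\iota.$$

Then $\tilde Q\mathcal N=\mathcal N(x,s)$. By Cramer's rule, each entry of $\mathcal N\operatorname{adj}(R_\iota\mathcal N)$ is zero or, up to sign, a maximal minor of $\mathcal N$. The two bounds in (C.3) therefore give $|\tilde Q|\le e^{C\ell}$. ∎

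### 3. Return to the time domain

**Claim 4.** *Every unforced finite-energy solution of a system in the family satisfies*

$$\|u\|_{L^2((-1,1)\times(0,1))}\le e^{C\ell}\,\|e^{-\omega|t|}u(t,1)\|_{L^2(\mathbb R)}.\tag{C.4}$$

*Proof.* Let $\hat u_\pm(s)=\int_{\pm t>0}e^{-st}u\,dt$ on the lines $\operatorname{Re}s=\pm\omega$. These integrals converge by (5). They are traction-free at both ends, and they solve $(E_s)$ with the source $\pm[M(su(0)+u_t(0))-Du(0)]$, formed from the initial data.

Let $u^\circ(s,x)$ solve the equation with the plus sign and zero Cauchy data at $x=0$, and let $V^\circ=(u^\circ,\mathcal Tu^\circ/\lambda)$. Apply Claim 3 to $\hat u_\pm\mp u^\circ$. This gives

$$\hat u_\pm(s,x)=Q(x,s)\binom{\hat u_\pm(s,1)}0\pm\big(u^\circ(s,x)-Q(x,s)V^\circ(s,1)\big).$$

The last bracket is holomorphic in $\mathbb S$. For fixed $k$ and $\omega$ it has polynomial growth, by (C.1). By Cauchy's theorem, its inverse Laplace transforms along the two lines coincide as distributions. They cancel when we add the inverse transforms of $\hat u_+$ and $\hat u_-$, whose sum is $u$. Plancherel's theorem and the bound on $Q$ now give (C.4). ∎

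*The operator $\mathcal O$.* The reflection $x\mapsto1-x$, $\alpha\mapsto-\alpha$ maps the plant to the system $(\theta,-\xi,0)$. So (C.4) holds for the plant with the trace at $x=0$. Apply it to $u$ and $u_t$, first for $X(0)\in D(A)$.

Test the equation with $\chi(t)^2u$, where $\chi\in C_c^\infty(-1,1)$ has integral one. By (A.1) and (5), this bounds $\|X(0)\|$ by $C$ times the $L^2((-1,1)\times(0,1))$ norms of $u$ and $u_t$. Hence, by density,

$$\|X(0)\|\le e^{C\ell}\|e^{-\omega|t|}Y\|_{L^2(\mathbb R)}.$$

By Lemma 1, the part of the last norm coming from $|t|>T/2$ is at most $C\sqrt{1+k}\,e^{-\omega T/4}\|X(0)\|$. For $T=C_*\ell/\omega$ with $C_*$ large, it is absorbed on the left. A time shift by $T/2$ costs at most $Ce^{\omega_0T/4}\le e^{C\ell}$. Thus

$$\|X\|\le e^{C\ell}\|\mathcal CX\|\quad\text{for all }X\in H.$$

*The operator $\mathcal K$.* Let $\varphi$ be an unforced finite-energy solution of $(-\theta,0,\xi)$. The corresponding functionals $\mathcal I_0$ separate the points of $H$, so they are dense in its dual. By (A.3),

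$$\mathcal I_t=\mathcal I_0\circ e^{-tA},\qquad\mathcal B^*\mathcal I_0=G\varphi(\cdot,1)|_{(0,T)}.$$

Identity (A.3) and (6) also give $\|\varphi(\cdot,1)\|_{L^2(t,t+1)}\le C\sqrt{1+k}\,\|\mathcal I_{t+1}\|$. For an unforced solution of the plant, averaging and integration by parts yield

$$\mathcal I_0(X(0))=\int(2\chi Mu_t+\chi'Mu-\chi Du,\varphi)\,dt.$$

Claim 4 therefore gives $\|\mathcal I_0\|\le e^{C\ell}\|e^{-\omega|t|}\varphi(t,1)\|_{L^2(\mathbb R)}$. Absorbing the tail and shifting time as before, we obtain

$$\|\mathcal I_0\|\le e^{C\ell}\|\mathcal B^*\mathcal I_0\|.$$

The lower bounds on $\mathcal C$ and $\mathcal B^*$ give the existence and the bounds of $\mathcal O$ and $\mathcal K$. The upper bounds on $\mathcal B$ and $\mathcal C$ follow from Lemma 1. ∎

## Appendix D. Proof of Theorem 5

In both parts we use (B.1) for the triple $(\theta,0,\xi)$. If $\phi$ solves $(E_s)$ for this triple, then $e^{-st}\phi$ solves the adjoint differential equations. We insert such solutions into (A.3) after cutting them off near $x=1$, so the input does not appear.

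### 1. An interior wave packet

At $z=0$ and $\nu=1/\epsilon$ we have $d(0)=pq\ne0$. Apply the implicit function theorem to (B.3) with $z=i\zeta/k$. For a small fixed $\delta\in(0,1)$ and $|\zeta|\le2\delta k$, it gives a holomorphic branch and null vector

$$s(\zeta)=i\sqrt{(k^2+\zeta^2)/\epsilon}+\gamma+O\big((1+|\zeta|)/k\big),\qquad v(\zeta)=(1,O(h),O(h)).$$

For $\zeta=\zeta_1+i\zeta_2$, it follows that

$$|\operatorname{Re}s(\zeta)-\gamma|\le C(|\zeta_1\zeta_2|+|\zeta|+1)/k.\tag{D.1}$$

Put $N=k/t_1\in[1,k]$ and

$$\varphi(t,x)=\int_{-\delta k}^{\delta k}e^{-\zeta^2/N+i\zeta(x-1/2)-s(\zeta)t}\,v(\zeta)\,d\zeta.$$

For $0\le t\le t_1$, (D.1) gives $|\varphi|+|\varphi_t|\le Ck^2e^{-\gamma t}$.

For $|x-1/2|\ge1/4$, deform the path to three sides of a rectangle of height $c_0N$, where $c_0\le\delta$. Choose the half-plane in which $e^{i\zeta(x-1/2)}$ decays. By (D.1) and Young's inequality, the real part of the exponent is at most

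$$-\gamma t-\frac{\zeta_1^2}{2N}+\frac{C\zeta_2^2}N-\frac{|\zeta_2|}4+C.$$

For $c_0$ small, this is at most $-\gamma t-cN+C$ on all three sides. Hence

$$|\varphi|+|\varphi_x|\le Ck^2e^{-\gamma t-cN}\quad\text{for }|x-1/2|\ge1/4.\tag{D.2}$$

Choose $\chi\in C_c^\infty(0,1)$ equal to one on $[1/4,3/4]$, and use $\chi\varphi$ in (A.3). The first component $\varphi_1(0,\cdot)$ is real, and it is at least $c$ for $|x-1/2|\le1/k$. Take zero initial displacement and a unit initial velocity proportional to $(\chi\varphi_1(0,\cdot),0,0)$. Then

$$|\mathcal I_0(X(0))|\ge ck^{-1/2},\qquad|\mathcal I_{t_1}(X(t_1))|\le Ck^2e^{-\gamma t_1}\|X(t_1)\|.$$

Only terms containing derivatives of $\chi$ remain on the right of (A.3). By (D.2), they are bounded by $Ck^2e^{-\gamma t-cN}\|X(t)\|$. Integration over $[0,t_1]$ proves (18).

### 2. The trapped edge wave

Now let $\epsilon<\epsilon_*$, so that $r>0$ at $\nu_*$. Near $(\varsigma,h)=(i\sqrt{\nu_*},0)$ there are three simple roots with negative real part. They and their null vectors (B.5)–(B.6) depend holomorphically on $(\varsigma,h)$. The determinant of their tractions is

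$$(z_3+O(h))\mathcal L(\nu)+O(h^2).$$

Since $\nu_*$ is a simple zero of $\mathcal L$, this determinant vanishes at some $\nu=\nu_*+O(h^2)$. We obtain a solution $\phi=\sum c_je^{kz_jx}v_j$ with

$$\sum|c_j|=1,\qquad\mathcal T\phi(0)=0,\qquad\operatorname{Re}s=O(1/k).$$

By (B.4) and (B.6), $|\phi|+k^{-1}|\phi_x|\le Ce^{-\rho_*kx}$. The three limiting roots are distinct, so $\int_0^{1/k}|\phi|^2dx\ge c/k$.

Choose $x_0\in(0,1)$ with $\rho<\rho_*x_0$. Take a cutoff $\chi$ equal to one on $[0,x_0]$ and zero near $1$. Constants may now depend on $x_0$. Use $\chi e^{-st}\phi$ in (A.3), with zero initial displacement and a unit initial velocity proportional to the larger in norm of $\chi\operatorname{Re}\phi$ and $\chi\operatorname{Im}\phi$. Then

$$|\mathcal I_0(X(0))|\ge ck^{-1/2},\qquad\Big|\frac d{dt}\mathcal I_t(X(t))\Big|\le Cke^{-\rho_*x_0k}e^{Ct/k}\|X(t)\|.$$

Suppose $\|X(t)\|\le\Gamma e^{-\omega t}$ with $\omega>0$. For large $k$ we have $\mathcal I_t(X(t))\to0$ as $t\to\infty$. Integration over $(0,\infty)$ gives

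$$\Gamma\ge c\,\omega k^{-3/2}e^{\rho_*x_0k},$$

which exceeds $e^{\rho k}$ for large $k$. ∎

## References

[1] J. E. Lagnese, *Boundary Stabilization of Thin Plates*, SIAM, 1989.

[2] G. Chen, R. Vazquez and M. Krstic, "Rapid stabilization of Timoshenko beam by PDE backstepping," *IEEE Trans. Automat. Control* 69, 2024.

[3] X. Huang and J. Wang, "Rapid boundary stabilization of two-dimensional elastic plates with in-domain aeroelastic instabilities," arXiv:2602.10567, 2026.

[4] C. Bardos, G. Lebeau and J. Rauch, "Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary," *SIAM J. Control Optim.* 30, 1992.

[5] J. Ralston, "Solutions of the wave equation with localized energy," *Comm. Pure Appl. Math.* 22, 1969.

[6] B. Allibert, "Analytic controllability of the wave equation over a cylinder," *ESAIM Control Optim. Calc. Var.* 4, 177–207, 1999.

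[7] B. Allibert and S. Micu, "Controllability of analytic functions for a wave equation coupled with a beam," *Rev. Mat. Iberoam.* 15, 547–592, 1999.

[8] C. Laurent and M. Léautaud, "Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves," *J. Eur. Math. Soc.* 21, 2019.

[9] A. N. Norris, V. V. Krylov and I. D. Abrahams, "Flexural edge waves and comments on 'A new bending wave solution for the classical plate equation'," *J. Acoust. Soc. Am.* 107, 1781–1784, 2000.

[10] L. Carleson, "Interpolations by bounded analytic functions and the corona problem," *Ann. of Math.* 76, 1962.

[11] Z. Artstein, "Linear systems with delayed controls: a reduction," *IEEE Trans. Automat. Control* 27, 1982.

[12] V. Komornik, "Rapid boundary stabilization of linear distributed systems," *SIAM J. Control Optim.* 35, 1997.

[13] J. M. Urquiza, "Rapid exponential feedback stabilization with unbounded control operators," *SIAM J. Control Optim.* 43, 2005.

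[14] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.
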